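\documentclass{article}
\title{Tight Worst-Case and Typical Cut Bounds for\\ Unequal Division Among $n$ Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\begin{document}
\maketitle

\section{Introduction}
Alice, Bob and $n-2$ friends have a cake to share, and they are not owed equal parts of it. Player $i$ is owed a positive rational fraction $w_i$ by her own valuation, where $w_1\le\dots\le w_n$ and $\sum w_i=1$. Let $D$ be the least common denominator of the $w_i$. Write $f(w)$ for the number of cuts that the best deterministic protocol needs in the worst case. (Evaluating pieces that have already been cut is free, and every interval has positive value to everyone.) The best general bound known to us is $f(w)=O(n\lg D)$. We prove the following.
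\begin{enumerate}
\item[(1)] If the entitlements are within a constant factor of one another, then $f(w)=\Theta(n+\lg\lg D)$. The same holds for all but an $\varepsilon$ fraction of the integer ratios $(a_1:\dots:a_n)$ with any given sum, with constants depending only on $\varepsilon$.
\item[(2)] The hardest integer ratio with sum $A$ needs $\Theta(n\lg(2A/n))$ cuts.
\end{enumerate}
Both statements come from bounds that hold for every $w$. With $W_k=w_1+\dots+w_k$,
\[
\Omega\Bigl(n+\max_k\, k\lg\frac1{W_k}+\lg\lg D\Bigr)\;\le\; f(w)\;\le\; O\Bigl(n+\sum_k\lg\frac1{W_k}+\lg\lg D\Bigr).
\]
The two sides are always within a factor $O(\lg n)$. We do not close this gap for every $w$.

Robertson and Webb \cite{RW} gave the cut-near-halves protocol for two players and pointed out the lack of a general theory of the optimal number of cuts for unequal shares. Lohr \cite{Lohr} proved a lower bound of $\lg\lg D$ for two-player protocols that hand out a piece after each cut, and found an infinite family of ratios that attains it to within one cut. Brandl and Mackenzie \cite{BM} extended the lower bound to arbitrary protocols. For $n$ players, Cseh and Fleiner \cite{CF} showed that $\Theta(n\lg D)$ \emph{queries} are needed in the worst case. Their lower bound counts evaluations, so it leaves the number of cuts open. Counting only the cuts in a final division, with all valuations known, is a different problem, where $O(n)$ cuts always suffice \cite{CNS}.

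For equal shares, Arndt, Im, Moseley and Pruhs \cite{AIMP} recently improved the $O(n\lg n)$ cuts of Even and Paz \cite{EP} to $O(n)$. Running their protocol on clones handles unequal shares with $O(D)$ cuts. We use it as a subroutine, but with few clones. The main difficulty is that each entitlement, taken alone, may require about $\lg\lg D$ cuts. We arrange for this price to be paid once for all $n$ players.

We borrow two devices from Shah's randomized protocol \cite{Shah}: averaging provisional divisions of the whole cake, and combining a batch of them before recursing. Shah averages with arbitrary real weights, which no deterministic protocol can do with a bounded number of cuts \cite{BM}. Our main new step, Lemma~\ref{round}, satisfies a constant fraction of the players exactly while keeping all claims rational and all averaging weights simple.

\section{Definitions}
The cake is $[0,1]$, and we ignore endpoints of intervals. Player $i$ has a private probability measure $v_i$, given by a density, under which every nonempty open interval has positive value. Throughout, $n\ge2$ and $\lg=\log_2$. Implied constants are absolute unless we say otherwise. They are very large, and we have not tried to reduce them.

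\begin{definition}
A cut asks a player $i$ for the point $y$ at which $v_i([0,y])$ equals a given number. An atom is an interval between consecutive cuts or ends of the cake, and a piece is a union of atoms. A protocol chooses its cuts adaptively and deterministically, and learns every player's value for every atom at no cost.
\end{definition}

\begin{definition}
A division $X$ is a partition of the cake into pieces $X_i$, one for each player. Its owners are the players whose pieces are nonempty. It secures a vector $c$, and is called a $c$-division, if $v_i(X_i)\ge c_i$ for all $i$.
\end{definition}

\begin{definition}
$f(w)$ is the least $t$ such that some protocol always finds a $w$-division with at most $t$ cuts. Every cut counts, whether or not the final division uses it. We also put
\[
U(w)=\sum_{k=1}^n\lg\frac1{W_k},\qquad L(w)=\max_{1\le k\le n}k\lg\frac1{W_k}.
\]
\end{definition}

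\begin{definition}
A claim vector is a nonnegative rational vector with sum $1$. It is $N$-coarse if each of its positive entries is at least $1/N$.
\end{definition}

We write $|\rho|$ for the sum of the entries of $\rho$, and $e_i$ for the claim vector that gives everything to player $i$.

Any piece, with its atoms laid end to end in any order, can be treated as a fresh, uncut cake. Since the values of all atoms are known, a cut of this cake costs one cut of the original. A player may also take several roles in a protocol and merge her pieces at the end. We use two known protocols.

\begin{fact}[Cut-near-halves \cite{RW}]\label{halves}
If $x\in[0,1]$ is a multiple of $1/q$, two players can secure $(x,1-x)$ with at most $\lceil\lg q\rceil$ cuts.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{AIMP}}]\label{equal}
Any $N$ players can secure $(1/N,\dots,1/N)$ with $O(N)$ cuts. Hence, by cloning, any claim vector whose entries are multiples of $1/N$ can be secured with $O(N)$ cuts.
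\end{fact}

\section{Examination of $w$-Divisions}
\subsection{A Motivating Example}
Suppose that Alice is owed $\frac3{17}$, Carol is owed $\frac4{19}$, and Bob is owed the rest. We will make two provisional divisions of the whole cake. Wherever they disagree, the two competing owners will play cut-and-choose, so that everyone gets at least the average of her two values.

For the first division, Alice and Carol split the cake by cut-and-choose. Alice then cuts her part in ratio $12:5$, into pieces $S_A$ and $S_A'$ worth at least $\frac6{17}$ and $\frac5{34}$ to her. Carol cuts hers in ratio $16:3$, into $S_C$ and $S_C'$ worth at least $\frac8{19}$ and $\frac3{38}$. Bob is offered one of two heaps:
\[
S_A'\cup S_C,\ \text{priced at }\tfrac5{34}+\tfrac8{19},
\qquad\text{or}\qquad
S_A\cup S_C',\ \text{priced at }\tfrac6{17}+\tfrac3{38}.
\]
The heaps partition the cake and the prices add up to $1$, so one heap is worth at least its price to him.

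If he takes the first, Alice keeps $S_A$. This is twice her entitlement, so she needs nothing from the second division, which Carol and Bob must make in ratio $13:25$. If he takes the second, Carol is finished instead, and Alice and Bob are left with the ratio $7:27$. In either case three cuts have removed a player and her denominator. The count would be the same if we changed the entitlements slightly to make the denominators enormous.

In general we will do this for many players at once, and a group of players will stand in for Bob.

\subsection{Foundation}
We begin with the averaging step, a deterministic form of \cite[Lemma 10]{Shah}.

\begin{lemma}\label{mix}
Let $X$ and $Y$ be divisions, and let $p$ be the number of pairs $i\ne j$ with $X_i\cap Y_j$ nonempty. If $\gamma\in[0,1]$ is a multiple of $1/q$, then $p\lceil\lg q\rceil$ further cuts give a division $Z$ with
\[
v_i(Z_i)\ge(1-\gamma)v_i(X_i)+\gamma v_i(Y_i)\quad\text{for all }i.
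\]
Moreover:
\begin{enumerate}
\item[(a)] $p$ is at most the product of the numbers of owners of $X$ and $Y$.
\item[(b)] If $X$ and $Y$ were made with $t$ cuts in all, then $p\le t+1$.
\item[(c)] Suppose that $Y$ has $r$ owners, the cake is rearranged so that each piece of $Y$ is an interval, and $X$ is made on this fresh cake with $t$ cuts. Then $p\le r+t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give $X_i\cap Y_i$ to $i$. For $i\ne j$, let $i$ and $j$ divide $X_i\cap Y_j$ in ratio $(1-\gamma):\gamma$ by Fact~\ref{halves}. Adding up the guarantees of player $i$ gives the inequality. Part (a) is immediate. In (b) and (c) the cake consists of at most $t+1$ or $r+t$ intervals, respectively, each lying in a single $X_i\cap Y_j$.
\end{proof}

We call $Z$ a \emph{mixture} of $X$ and $Y$, or their \emph{average} if $\gamma=\frac12$. In case (c) we say that $X$ is made \emph{along} $Y$.

Let $g(Q)$ be the maximum of $f(x,1-x)$ over all $x\in[\frac14,\frac12]$ with denominator at most $Q$. The next lemma shows that many two-player problems involving Bob cost little more than one.

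\begin{lemma}\label{tournament}
Let $x_1,\dots,x_r\in[\frac14,\frac12]$ each have denominator at most $Q$, and let $\lambda_1,\dots,\lambda_r>0$. Consider claimants $1,\dots,r$ and a player Bob with valuation $v_B$. With $O(r)+g(16Q)$ cuts we can find pieces $P_1,\dots,P_r$, which may overlap, such that
\[
v_j(P_j)\ge x_j\ \text{ for all }j,\qquad \sum_j\lambda_j\bigl(v_B(P_j)-x_j\bigr)\le0.
\]
\end{lemma}
\begin{proof}
Regard a piece for $j$ as the division that gives it to $j$ and the rest to Bob. By Lemma~\ref{mix}(a), averaging two such pieces costs $O(1)$ cuts. The result is worth at least the average to $j$ and at most the average to Bob.

Fix $q_j$ to be $16$ times the denominator of $x_j$. We induct on $r$, keeping $x_j$ a multiple of $1/q_j$. For $r=1$, use the definition of $g$.

Let $r\ge2$. For $j=1,2$ write $x_j=y_j/2+s_j/4$, where $y_j\in[0,1]$ is a multiple of $\frac1{16}$ and $s_j\in[\frac58,\frac34]$. Fact~\ref{halves} gives a piece $Y_j$ with $v_j(Y_j)\ge y_j\ge v_B(Y_j)$. Have $j$ also cut from the whole cake a piece $S_j$ with $v_j(S_j)=s_j$, and put $\delta_j=v_B(S_j)-s_j$. By symmetry, assume $\lambda_1\delta_1\le\lambda_2\delta_2$.

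Let $P_1$ be the mixture of $Y_1$, $S_1$ and the empty piece with weights $\frac12,\frac14,\frac14$. Then $v_1(P_1)\ge x_1$ and $v_B(P_1)-x_1\le\delta_1/4$.

Remove claimant $1$, replace $x_2$ by $x_2'=2s_2-1\in[\frac14,\frac12]$, and replace $\lambda_2$ by $\lambda_2/4$. The number $x_2'$ is still a multiple of $1/q_2$, so induction gives pieces $P_2',P_3,\dots,P_r$. Let $P_2$ be the mixture of $Y_2$, the complement of $S_2$, and $P_2'$ with weights $\frac12,\frac14,\frac14$. Since $x_2=y_2/2+(1-s_2)/4+x_2'/4$, we have $v_2(P_2)\ge x_2$ and
\[
v_B(P_2)-x_2\le-\delta_2/4+\bigl(v_B(P_2')-x_2'\bigr)/4.
\]
The required sum is therefore at most $(\lambda_1\delta_1-\lambda_2\delta_2)/4\le0$. The step used $O(1)$ cuts.
\end{proof}

\begin{lemma}\label{two}
$g(Q)=O(\lg\lg Q)$ for $Q\ge4$.
\end{lemma}
\begin{proof}
Let Alice be owed $x=a/q\in[\frac14,\frac12]$ and Bob the rest. If $q\le2^{28}$, use Fact~\ref{halves}. Otherwise let $s=\lfloor\sqrt q\rfloor$, $m=s(s-1)$ and $\eta=1-m/q$, so that $0<\eta<3/\sqrt q$.

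We start with one of Lohr's moves \cite{Lohr}. Alice cuts off a piece worth $\eta$ to her. Bob takes it if he values it at $\eta$ or more, and otherwise Alice takes it. It now suffices to secure $(x',1-x')$ on the remaining cake, where $x'=x/(1-\eta)$ or $x'=(x-\eta)/(1-\eta)$, respectively. In both cases $x'$ is a multiple of $1/m$ and lies in $[\frac3{16},\frac58]$.

Since $s$ and $s-1$ are coprime, $4x'=\alpha/s+\beta/(s-1)$ for some integers $\alpha,\beta$. Shift these two fractions by multiples of $\frac18$ to obtain $x_1,x_2\in[\frac14,\frac38]$, with denominators at most $8\sqrt q$. Then
\[
x'=y/2+x_1/4+x_2/4
\]
for some multiple $y$ of $\frac1{16}$ in $[0,1]$. Secure $(y,1-y)$ by Fact~\ref{halves}. Apply Lemma~\ref{tournament} to $x_1,x_2$, with Alice as both claimants and $\lambda_1=\lambda_2$. Mixing the three results with weights $\frac12,\frac14,\frac14$ secures $(x',1-x')$.

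The cost is $O(1)+g(128\sqrt q)$, and $128\sqrt q\le q^{3/4}$. So $g(Q)\le g(Q^{3/4})+O(1)$, which proves the lemma.
\end{proof}

The next lemma will deal with the few claims left over at the end of the main protocol.

\begin{lemma}\label{dominant}
Suppose that $r$ claimants are owed positive rationals $\rho_1,\dots,\rho_r$ with sum at most $\frac14$, each with denominator at most $Q$, and that Bob is owed the rest. These claims can be secured with $O\bigl(r^2+\sum_j\lg(1/\rho_j)+\lg\lg Q\bigr)$ cuts.
\end{lemma}
\begin{proof}
Choose integers $d_j\ge1$ with $x_j=2^{d_j}\rho_j\in(\frac14,\frac12]$. Then $\sum2^{-d_j}\le4\sum\rho_j\le1$. By Kraft's inequality there is a binary tree with $r$ leaves, of depths $d_1,\dots,d_r$. Add extra leaves so that every internal node has two children.

Apply Lemmas~\ref{tournament} and~\ref{two} with $\lambda_j=2^{-d_j}$. At leaf $j$ place the division that gives $P_j$ to claimant $j$ and the rest to Bob. At each extra leaf give everything to Bob. At each internal node average the divisions of its children. At the root, claimant $j$ has at least $\lambda_jx_j=\rho_j$, and Bob has at least $1-\sum\lambda_jv_B(P_j)\ge1-\sum\rho_j$.

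If the two subtrees of a node contain $r_1$ and $r_2$ claimants, then $r_1+r_2\ge1$, and the node costs at most $(r_1+1)(r_2+1)\le r_1r_2+2(r_1+r_2)$ cuts. These costs add up to at most $\binom r2+2\sum d_j$.
\end{proof}

We now extend the example to the case where no player has a large share.

\begin{lemma}\label{round}
Let $N$ be an integer, and let $c$ be an $N$-coarse claim vector with $m\ge64$ positive entries and common denominator $Q$. With $O(N)$ cuts we can find claim vectors $x$ and $c'$, and a division securing $x$, such that
\[
c=\tfrac1{16}x+\tfrac{15}{16}c'.
\]
At least $m/128$ players have $c_i>0=c_i'$, and all others have $\frac{15}{16}c_i'\ge c_i/2$. In particular $c'$ is $2N$-coarse. It has common denominator $15QN^2$.
\end{lemma}
\begin{proof}
Only the players with positive claims take part. Put $a_i=16c_i\ge16/N$. We need $x_i=a_i$ for at least $m/128$ players and $x_i\le a_i/2$ for the rest.

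Split the $2\lfloor m/64\rfloor$ players with the smallest claims into two teams $I_1,I_2$ of equal size. Each team has at least $m/128$ members, and the $a_i$ of the two teams add up to at most $\frac12$. For a team member, let $p_i$ be $a_i$ rounded up to a multiple of $1/N$. Then $p_i-a_i\le a_i/16$, so these $p_i$ add up to less than $1$.

Call the other players jurors. For a juror, let $q_j$ be $a_j/4$ rounded down to a multiple of $1/N$. Since $a_j/4\ge4/N$, we have $q_j\ge a_j/5$, and so $\sum q_j>3$. For the jurors choose multiples $p_j$ of $1/N$, with $0\le p_j\le q_j$, that make $p$ a claim vector. Secure $p$ by Fact~\ref{equal}, with pieces $P_i$.

Each team member cuts $P_i$ in ratio $a_i:(p_i-a_i)$ into fragments $S_i$ and $S_i'$, the second possibly empty. Price these at $a_i$ and $p_i-a_i$. A juror's piece $P_j$ is a single fragment, priced at $p_j$. The prices add up to $1$, and every fragment is worth at least its price to its holder. Form the heaps
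\[
B_1=\bigcup_{i\in I_1}S_i'\ \cup\bigcup_{i\in I_2}S_i\ \cup\bigcup_{\text{jurors }j}P_j,
\qquad
B_2=\bigcup_{i\in I_1}S_i\ \cup\bigcup_{i\in I_2}S_i',
\]
with total prices $\beta_1$ and $\beta_2$. The heaps partition the cake and $\beta_1+\beta_2=1$. So each juror $j$ \emph{accepts} at least one heap $B_h$, in the sense that $v_j(B_h)\ge\beta_h$.

Choose a heap $B_h$ whose accepting jurors have $\sum q_j\ge1$. Choose a claim vector $z$ supported on these jurors, with each $z_j\le q_j$ a multiple of $1/N$. Treating $B_h$ as the cake, secure $z$ by Fact~\ref{equal}. This gives juror $j$ value at least $\beta_hz_j$. The fragments of the other heap stay with their holders.

Let $x_i$ be $\beta_hz_i$ plus the price of the fragment that $i$ keeps, if any. Then $x$ is a claim vector and the division secures it. Members of $I_h$ keep $S_i$, so they have $x_i=a_i$. Members of the other team have $x_i=p_i-a_i\le a_i/2$. Jurors have $x_j\le2q_j\le a_j/2$. Finally, the entries of $x$ are multiples of $1/(QN^2)$, and we set $c'=(16c-x)/15$.
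\end{proof}

Repeating this step leaves only a bounded number of small claims unpaid. For the time being, we let a designated player hold their part of the cake. Put $N_0=2^{22}$.

\begin{lemma}\label{balanced}
Let $N$ be a power of two, $c$ an $N$-coarse claim vector with common denominator $Q$, and $b$ a player. With $O(N)$ cuts, involving only $b$ and the players with positive claims, we can find a vector $0\le\rho\le c$ and a division securing
\[
c-\rho+|\rho|e_b.
\]
Here $|\rho|\le N_0/N$, and $\rho$ has at most $N_0$ positive entries. Each of them is at least $N^{-O(1)}$ and has denominator at most $Q\cdot2^{O(\lg^2N)}$.
\end{lemma}
\begin{proof}
Put $K=2^{15}$, $r=2048$ and $\gamma=16^{-r}$. Note that $N_0=128K$.

\step{Base case.} If $N\le N_0$, give the cake to $b$ and take $\rho=c$.

\step{Inductive step.} Let $N>N_0$. Apply Lemma~\ref{round} repeatedly, each time to the whole cake and the latest vector $c'$, until at most $N/(2K)$ claims are positive. The lemma applies because $N/(2K)>64$. At most $N$ claims were positive at the start, and $(127/128)^r\le2^{-16}=1/(2K)$. So this takes $t\le r$ rounds and $O(N)$ cuts. We obtain divisions securing $x^{(1)},\dots,x^{(t)}$, where
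\[
c=\sum_{j=1}^t\tfrac1{16}\bigl(\tfrac{15}{16}\bigr)^{j-1}x^{(j)}+d,\qquad |d|=\bigl(\tfrac{15}{16}\bigr)^t.
\]
The coefficients and $|d|$ are multiples of $\gamma$. Every positive entry of $d$ is at least $2^{-r}/N$, which is at least $u=\gamma K/N$.

Subtract $u$ repeatedly from entries of $d$ that are at least $2u$, until the sum is exactly $\gamma$. Both $|d|$ and $\gamma$ are multiples of $u$. The process cannot get stuck, because if all entries were below $2u$ their sum would be below $2u\cdot N/(2K)=\gamma$. Thus $d=y+\gamma\tilde c$, where the entries of $y$ are multiples of $u$ and $\tilde c$ is an $(N/K)$-coarse claim vector. Since $|y|/u$ is an integer of size $O(N)$, Fact~\ref{equal} secures $y/|y|$ with $O(N)$ cuts.

We have at most $r+1$ divisions, whose weights are multiples of the constant $\gamma$. Mix them one at a time. By Lemma~\ref{mix}(b), each mixture multiplies the number of cuts by at most a constant. So with $O(N)$ cuts we get a division $X$ securing $(c-\gamma\tilde c)/(1-\gamma)$.

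Starting afresh on the whole cake, apply the lemma inductively to $\tilde c$ and $N/K$, obtaining a division $Y$ and a vector $\tilde\rho$. Mix $X$ and $Y$ with weights $1-\gamma$ and $\gamma$. The result secures $c-\rho+|\rho|e_b$ with $\rho=\gamma\tilde\rho$.

\step{Estimates.} Since $\lg(1/\gamma)=4r$, Lemma~\ref{mix}(b) shows that the total number of cuts satisfies
\[
C(N)\le(4r+1)\,C(N/K)+O(N).
\]
As $4r+1\le K/2$, this gives $C(N)=O(N)$.

If the recursion has depth $\ell$, then $1\le N/K^\ell\le N_0$, and $\rho$ is $\gamma^\ell$ times an $(N/K^\ell)$-coarse claim vector. So $\rho$ has at most $N_0$ positive entries, each at least $\gamma^\ell/N\ge N^{-O(1)}$, and $|\rho|=\gamma^\ell\le K^{-\ell}\le N_0/N$. Each of the $O(\lg N)$ levels of the recursion multiplies the common denominator by $N^{O(1)}$.
\end{proof}

\subsection{Bounds on $f(w)$}
\begin{theorem}\label{upper}
For all positive rational entitlements $w_1\le\dots\le w_n$ with sum $1$ and least common denominator $D$,
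\[
f(w)=O\bigl(n+U(w)+\lg\lg D\bigr).
\]
\end{theorem}
\begin{proof}
We write $w$ as a sum of coarse vectors with weights $\frac12,\frac14,\frac18,\dots$. Lemma~\ref{balanced} handles these from the smallest weight upward. The claims it leaves unpaid are then paid together out of the part of weight $\frac12$. Write $U=U(w)$, and call player $n$ Bob.

\step{Step 1: Splitting $w$ into levels.}
Call player $i$ \emph{light} if $W_i\le\frac1{16}$, and \emph{heavy} otherwise. A heavy player has $w_i\ge W_i/i>1/(16n)$, and the heavy players are owed at least $\frac{15}{16}$ in all. Choose a power of two $M=2^\mu$ with $32n\le M<64n$, and put $T=\mu+\lceil\lg(1/w_1)\rceil$.

Each heavy player sets aside $\lfloor7Mw_i/8\rfloor$ \emph{tokens}, each standing for a claim of $1/M$. There are at least $\frac{105}{128}M-n>\frac34M$ tokens, and Bob has at least two because $w_n\ge1/n$. We use disjoint sets of tokens as follows.
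\begin{itemize}
\item Level $1$ gets $M/2$ tokens, including one of Bob's. Let $z$ be the claim vector that gives $2/M$ for each of them.
\item For $3\le s\le\mu$, level $s$ gets $M2^{-s}$ tokens. Let $h^{(s)}$ be the claim vector that gives $2^s/M$ for each of them.
\item One further token of Bob's serves all levels $s>\mu$. For these, let $h^{(s)}=e_n$.
\end{itemize}
This uses exactly $\frac34M$ tokens.

For $3\le s\le T$ let $\Lambda_s=\{i:2^{-s-2}<W_i\le2^{-s-1}\}$. These sets partition the light players. Let $w^{(s)}$ agree with $w$ on $\Lambda_s$ and vanish elsewhere, so that $|w^{(s)}|\le2^{-s-1}$. Define the claim vector
\[
c^{(s)}=2^sw^{(s)}+\bigl(1-2^s|w^{(s)}|\bigr)h^{(s)}.
\]
Then define $c^{(2)}$ by
\begin{equation}\label{split}
w=\tfrac12z+\sum_{s=2}^T2^{-s}c^{(s)}+2^{-T}e_n.
\end{equation}
The entries of $c^{(2)}$ add up to $1$ and vanish on the light players. The other terms of \eqref{split} charge a heavy player at most the value of her tokens, since $\sum_{s=\mu+1}^T2^{-s}+2^{-T}=1/M$. So for heavy $i$ we have $c^{(2)}_i\ge4\cdot w_i/8>1/M$, and $c^{(2)}$ is an $M$-coarse claim vector.

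Let $k_s$ be the number of players with $W_i\le2^{-s}$, and let $N_s$ be the least power of two with
\[
N_s\ge4k_s+2+8N_0M2^{-s/2}.
\]
Every $c^{(s)}$ is $N_s$-coarse. For $s=2$ this holds because $N_2\ge M$. For $s\ge3$, a player $i\in\Lambda_s$ has $i\le k_s$, so her entry is $2^sw_i\ge2^sW_i/i>1/(4k_s)$. A token holder's entry is at least $\frac12\min(1,2^s/M)$.

Since $\sum_{s\ge1}k_s=\sum_i\lfloor\lg(1/W_i)\rfloor\le U$ and $T=O(n+U)$, we have
\begin{equation}\label{sumN}
\sum_{s=2}^TN_s=O(n+U).
\end{equation}

\step{Step 2: Levels $T$ down to $2$.}
Let $Y^{(T+1)}$ give the whole cake to Bob. For $s=T,\dots,2$, make a division $X^{(s)}$ along $Y^{(s+1)}$ as follows. If $c^{(s)}=e_n$, give everything to Bob and put $\rho^{(s)}=0$. Otherwise apply Lemma~\ref{balanced} to $c^{(s)}$, $N_s$ and Bob, and call the unpaid vector $\rho^{(s)}$. Let $Y^{(s)}$ be the average of $X^{(s)}$ and $Y^{(s+1)}$.

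The division $Y^{(s+1)}$ has at most $k_s+M2^{-s}+1\le N_s$ owners. By Lemma~\ref{mix}(c), level $s$ therefore costs $O(N_s)$ cuts, however many cuts were made before. By \eqref{sumN} the whole step costs $O(n+U)$. Put $\rho=\sum_s2^{-s}\rho^{(s)}$. By \eqref{split}, $Y^{(2)}$ secures
\begin{equation}\label{first}
2w-z-2\bigl(\rho-|\rho|e_n\bigr).
\end{equation}

\step{Step 3: The unpaid claims.}
By the choice of $N_s$,
\[
M|\rho|\le M\sum_{s=2}^T2^{-s}\frac{N_0}{N_s}\le\frac18\sum_{s\ge2}2^{-s/2}<\frac14.
\]
Treat each positive entry of each $M2^{-s}\rho^{(s)}$ as a separate claim, and let $r$ be their number. Lemma~\ref{dominant} gives a division $Z^{(0)}$ securing $M\rho+(1-M|\rho|)e_n$. (If $r=0$, give everything to Bob.)

To bound its cost, let $E$ be the set of levels at which Lemma~\ref{balanced} was used, and let $\sigma=\sum_{s\in E}(s+\mu)$. Each $s\in E$ with $s>\mu$ has a player $i\in\Lambda_s$, for whom $\lg(1/W_i)>s$. These players are distinct, so
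\[
\sigma\le2\mu^2+2U=O(n+U).
\]
We now bound the three terms in Lemma~\ref{dominant}.
\begin{itemize}
\item We have $r\le N_0|E|$ and $|E|^2\le2\sum_{s\in E}s$, so $r^2=O(\sigma)$.
\item Since $N_s=O(n)$, a claim from level $s$ is at least $2^{-O(s+\mu)}$. So the logarithms of the reciprocals of the claims add up to $O(\sigma)$.
\item Each $c^{(s)}$ has common denominator $DM2^T$, which is $2^{O(\lg D)}$ because $n\le D$ and $w_1\ge1/D$. So every claim has denominator at most $2^{O(\lg^2D)}$.
\end{itemize}
Hence $Z^{(0)}$ costs $O(n+U+\lg\lg D)$ cuts.

\step{Step 4: Level $1$.}
We let $Z^{(0)}$ take the place of one of Bob's tokens at level $1$. Split the other $M/2-1$ tokens of that level into groups of sizes $2^j$, for $j=0,\dots,\mu-2$. For each $j$ in turn, use Fact~\ref{equal} to make an equal division among the tokens of group $j$, along $Z^{(j)}$, and average it with $Z^{(j)}$ to get $Z^{(j+1)}$.

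The division $Z^{(j)}$ has at most $r+2^j$ owners. By Lemma~\ref{mix}(c) the step costs $O(M+r\mu)=O(n+\sigma)$ cuts. Each token ends with weight $2/M$, so $Z^{(\mu-1)}$ secures
\begin{equation}\label{second}
z+2\bigl(\rho-|\rho|e_n\bigr).
\end{equation}

By \eqref{first} and \eqref{second}, the average of $Y^{(2)}$ and $Z^{(\mu-1)}$ secures $w$. By Lemma~\ref{mix}(b), this last average costs at most one more than the number of cuts made so far.
\end{proof}

Irrational entitlements admit no bounded protocol \cite{BM}, but they can be approximated with few cuts.

\begin{corollary}
For positive real entitlements $w$ and $0<\varepsilon\le\frac14$, the vector $(1-\varepsilon)w$ can be secured with $O\bigl(n+U(w)+\lg\lg(1/\varepsilon)\bigr)$ cuts.
\end{corollary}
\begin{proof}
Let $A=\lceil1/(\varepsilon w_1)\rceil$, and choose integers $a_i\ge\lfloor Aw_i\rfloor$ with sum $A$. Then $a_i/A\ge(1-\varepsilon)w_i$, so any $k$ of these fractions add up to at least $W_k/2$. Apply Theorem~\ref{upper} to them, noting that $\lg\lg A=O(\lg\lg(1/\varepsilon)+\lg(1/w_1))$.
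\end{proof}

We turn to lower bounds. The bound $L(w)$ below adapts the small-share adversaries of \cite{EdP,CF} to free evaluations, by giving each small player her own region. The doubly logarithmic bound is due to Lohr \cite{Lohr} and Brandl and Mackenzie \cite{BM}. For completeness we prove it in our model, by the method of Ferrante and Rackoff \cite{FR}.

\begin{theorem}\label{lower}
For all $w$ and $D$ as in Theorem~\ref{upper},
\[
f(w)\ge\max\bigl\{\,n-1,\ L(w),\ \tfrac14\lg\lg D\,\bigr\}.
\]
\end{theorem}
\begin{proof}
Fix a protocol that always finds a $w$-division with at most $t$ cuts. Every player needs an atom, so $t\ge n-1$.

\step{The bound $L(w)$.}
The term $k=n$ is zero, so fix $k<n$, and fix $0<\varepsilon<w_1/(t+1)$. Players $k+1,\dots,n$ are \emph{large} and value the cake by length. Players $1,\dots,k$ are \emph{small}. Split the cake into equal intervals $R_1,\dots,R_k$. Their endpoints and the cuts made so far divide the cake into \emph{cells}. The adversary maintains a positive value of every cell for every small player. At the start, small player $i$ has total value at most $\varepsilon$ outside $R_i$.

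A cut that the current values place at a cell boundary is answered there. Any other cut falls inside one cell and splits it. If the cutter is large, the position is determined by length. If she is small, the adversary answers with the midpoint of the cell, and her values for the halves are determined by the query. In both cases every small player other than the cutter gives a shortest part a positive value of at most $\varepsilon$, leaving a positive value for the other part. All answers are consistent with valuations that are uniform on the final cells.

Call $R_i$ \emph{live} for $i$. When a live cell is split, each part with at least half its length stays live. Player $i$ loses live value only when a large player cuts, and then at most $\varepsilon$. So the cells that are not live for her are worth at most $(t+1)\varepsilon<w_i$ in all, and her final piece must contain a live cell. If $t_i$ cuts split cells of $R_i$, that cell has length at least $2^{-t_i}/k$.

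The large players need total length at least $1-W_k$. Since $\sum t_i\le t$, convexity gives
\[
W_k\ge\frac1k\sum_{i=1}^k2^{-t_i}\ge2^{-t/k}.
\]
Thus $t\ge k\lg(1/W_k)$.

\step{The bound $\frac14\lg\lg D$.}
Some player, Alice, has an entitlement $x$ whose denominator in lowest terms is $q\ge D^{1/n}$. Alice will value the cake by length, and all the others will share a valuation $v$. Suppose that $q\ge(2t+4)^{2^t}$. Put $H_j=\frac12(2t+4)^{2^j}$, so that $H_0=t+2$, $H_{j+1}=2H_j^2$ and $H_t<q$.

The \emph{size} of an integer linear form is the sum of the absolute values of its coefficients. Say that two tuples \emph{agree to order $H$} if every form of size at most $H$ has the same sign (positive, zero or negative) on both. Since $H_t<q$, no nonzero form of size at most $H_t$ vanishes at $(1,x)$. So there is an $x'>x$ such that $(1,x)$ and $(1,x')$ agree to order $H_t$.

Suppose that $\mathbf a$ and $\mathbf b$ agree to order $2H^2$. We claim that for every real $\alpha$ there is a $\beta$ such that $(\mathbf a,\alpha)$ and $(\mathbf b,\beta)$ agree to order $H$. Consider the numbers $\ell(\mathbf a)/m$, where $\ell$ has size at most $H$ and $m\in\{1,\dots,H\}$. Two of them are compared by a form $m'\ell-m\ell'$ of size at most $2H^2$. So they are ordered exactly as the numbers $\ell(\mathbf b)/m$ are, ties included. Choose $\beta$ in the same position among the latter as $\alpha$ has among the former. This proves the claim, and the same holds with the tuples exchanged.

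After $j$ cuts the adversary holds tuples $(1,x,\alpha_1,\dots,\alpha_j)$ and $(1,x',\beta_1,\dots,\beta_j)$ that agree to order $H_{t-j}$. Here the $\alpha_l$ are the cut points and $\beta_l=v([0,\alpha_l])$. A cut by Alice prescribes the next $\alpha$, a cut by anyone else prescribes the next $\beta$, and the claim supplies the other number. Agreement to order $2$ shows that $0$, $1$ and the $\alpha_l$ are ordered as $0$, $1$ and the $\beta_l$ are. So the answers come from a positive, piecewise constant density.

The length of Alice's final piece, minus $x$, is a form of size at most $t+2$ in the first tuple, and it is nonnegative. Hence $v$ gives her piece value at least $x'>x$. This leaves less than $1-x$ for the others, a contradiction.

Therefore $\lg q<2^t\lg(2t+4)\le8^t$. Since $\lg n\le n-1\le t$, we get $\lg\lg D\le\lg n+\lg\lg q\le4t$.
\end{proof}

In the next two corollaries, a ratio with sum $A$ is an ordered tuple of $n$ positive integers $a_i$ adding up to $A$. Its entitlements are the numbers $a_i/A$, sorted. We write $\lg^+y=\max(0,\lg y)$.

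\begin{corollary}\label{typical}
If $\sum_i\lg^+\frac1{nw_i}\le\beta n$, then $f(w)=\Theta(n+\lg\lg D)$, with constants depending only on $\beta$. The condition holds with $\beta=\lg R$ whenever $w_n\le Rw_1$. For any $A\ge n$ and $\varepsilon>0$, it holds with $\beta=2/\varepsilon$ for all but at most an $\varepsilon$ fraction of the ratios with sum $A$.
\end{corollary}
\begin{proof}
We have $W_k\ge\frac k2w_{\lceil k/2\rceil}$. Since $\sum_{k=1}^n\lg(n/k)\le n\lg e$, it follows that
\[
U(w)\le\sum_k\lg\frac{2n}k+2\sum_i\lg^+\frac1{nw_i}\le(3+2\beta)n.
\]
Theorems~\ref{upper} and~\ref{lower} now give the first statement. The second follows from $w_1\ge1/(Rn)$.

A uniformly random ratio is obtained by choosing $n-1$ distinct dividers from $\{1,\dots,A-1\}$. So $\Pr(a_1\le y)\le y(n-1)/(A-1)\le yn/A$, and by symmetry the same holds for each $a_i$. The expectation of $\lg^+(A/(na_i))$ is therefore at most $\int_0^\infty2^{-u}\,du<2$. Markov's inequality gives the last statement.
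\end{proof}

\begin{corollary}\label{worst}
For all $A\ge n\ge2$, the maximum of $f$ over the ratios with sum $A$ is $\Theta(n\lg(2A/n))$.
\end{corollary}
\begin{proof}
Every such ratio has $W_k\ge k/A$, so $U(w)\le n\lg(A/n)+n\lg e$. Also $\lg\lg D\le\lg A\le\lg(A/n)+n$. Theorem~\ref{upper} gives the upper bound. By Theorem~\ref{lower}, the ratio $(1:\dots:1:A-n+1)$ needs at least $(n-1)\max\{1,\lg(A/n)\}$ cuts.
\end{proof}

\begin{corollary}
For every $w$, the bounds of Theorems~\ref{upper} and~\ref{lower} are within a factor $O(\min\{p,\lg n\})$, where $p$ is the number of distinct entitlements. In particular, if $p$ is bounded, then $f(w)=\Theta(n+L(w)+\lg\lg D)$.
\end{corollary}
\begin{proof}
Since $\lg(1/W_k)\le L(w)/k$, we have $U(w)\le(1+\ln n)L(w)$. If $w_{a+1}=\dots=w_{a+m}$, then $W_{a+j}\ge\frac jmW_{a+m}$ for $1\le j\le m$. These $m$ terms thus contribute at most $m\lg(1/W_{a+m})+m\lg e\le L(w)+2m$ to $U(w)$. Hence $U(w)\le pL(w)+2n$.
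\end{proof}

When the entitlements are spread over many very different scales, $U(w)$ can be much larger than $n+L(w)+\lg\lg D$. We have not determined the order of $f(w)$ in that case.

\end{document}
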